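\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\VV}{{\mathbb V}}
\newcommand{\e}{{\rm e}}
\newcommand{\mphi}{{\bm\Phi}}
\newcommand{\vect}[1]{{\mathbf{#1}}}
\newcommand{\smax}{\sigma^s_{\max}}
\newcommand{\smin}{\sigma^s_{\min}}

\begin{document}

\title{A Short Proof of the Lower Bound for RIP Constants of Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constants in the Restricted Isometry Property (RIP) measure how much a matrix distorts sparse vectors.
Li, Xu and Gu gave a non-asymptotic lower bound for the RIP constants of Gaussian matrices.
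Their proof rests on a concentration inequality for sums of top order statistics, together with the Bernstein and Hanson--Wright inequalities.
In this paper we prove their theorem without any of these tools.
By Gaussian concentration, it is enough to find a badly distorted sparse vector with a fixed positive probability, and for this a threshold and a few second moments suffice.
The proof also removes the restriction on the sparsity level and one of the error terms.
Separately, we give a short proof of their inequality for order statistics.
\end{abstract}

\section{Introduction}
In compressed sensing one observes $\vect y=\mphi\vect x$, where $\mphi\in\mathbb R^{n\times N}$ has few rows, and tries to reconstruct $\vect x$ knowing that at most $s$ of its entries are non-zero.
Many algorithms succeed when $\mphi$ nearly preserves the length of every such vector.
This condition is the Restricted Isometry Property (RIP) \cite{candes}, and the worst distortion is recorded by the RIP constants.
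Upper bounds on these constants lead to recovery guarantees, while lower bounds show how many measurements such guarantees require.

Li, Xu and Gu \cite{lxg} gave an explicit lower bound for Gaussian matrices.
They test the matrix on a vector that combines the first column with the $s-1$ columns most correlated with it.
The squared length of the image is expanded into four terms, and each is controlled with exponentially high probability.
The hardest part is to locate a sum of top order statistics accurately.

In this paper we keep the shape of their test vector and simplify its analysis.
The largest and the smallest length of the image of a sparse unit vector are Lipschitz functions of the matrix.
They are therefore concentrated, and the test vector is needed only to bound their means.
For that purpose it may fail most of the time.
We can thus replace the most correlated columns by the first $s-1$ columns whose correlation exceeds a fixed threshold.
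There are enough of them with probability at least $1/2$, and their correlations are i.i.d., so a variance bound takes the place of the order statistics.

One more second moment lets us choose the leading column instead of fixing it.
This yields the factor $\sqrt s$ stated in \cite{lxg}, where a fixed leading column yields only $\sqrt{s-1}$.

\subsection{Notations}
Matrices and vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $\vect e_1,\ldots,\vect e_N$ is the standard basis of $\mathbb R^N$.
We write $\Psi_s$ for the set of unit vectors in $\mathbb R^N$ with at most $s$ non-zero entries.
Probability, expectation and variance are $\PP$, $\EE$ and $\VV$.
Throughout, $\vect A$ is an $n\times N$ matrix with independent standard Gaussian entries and columns $\vect a_1,\ldots,\vect a_N$, and $\mphi=\vect A/\sqrt n$.
The letter $Y$ stands for a $\chi_1^2$ random variable.

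\subsection{Organization}
Section~\ref{sec:main} states the results and Section~\ref{sec:related} reviews earlier work.
The proof of the main theorem occupies Sections~\ref{sec:thm} and~\ref{sec:mean}.
Section~\ref{sec:order}, which that proof does not use, treats order statistics.
Section~\ref{sec:discussion} compares our argument with the original one, and Section~\ref{sec:conclusion} concludes.
The classical facts that we quote are stated in the appendix.

\section{Main Results}\label{sec:main}
Define the extreme sparse singular values
\[
\smax(\vect A)=\max_{\vect v\in\Psi_s}\|\vect A\vect v\|,\qquad
\smin(\vect A)=\min_{\vect v\in\Psi_s}\|\vect A\vect v\|.
\]
Both are $1$-Lipschitz in the Frobenius norm, since each map $\vect A\mapsto\|\vect A\vect v\|$ is.
There are two conventions for the upper and lower RIP constants of $\mphi$:
\begin{align}
\delta_s^+&=\smax(\mphi)-1, & \delta_s^-&=1-\smin(\mphi),\label{eq:conv1}\\
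\delta_s^+&=\smax(\mphi)^2-1, & \delta_s^-&=1-\smin(\mphi)^2.\label{eq:conv2}
\end{align}
In \cite{lxg} the definition is \eqref{eq:conv2} and the proof works with \eqref{eq:conv1}, so we treat both.

Let $n\ge1$ and $2\le s\le N$. Put $p=\frac sn$ and $q=\frac{s-1}{N-1}$, and define $t\ge0$ and $T$ by
\begin{equation}\label{eq:T}
\PP(Y>t)=q,\qquad T=\sqrt{\EE(Y\mid Y>t)}.
\end{equation}
The case $s=1$ is left out because $T$ is then undefined.

\begin{thm}\label{thm:main}
There is a universal constant $C>0$ with the following property.
Let $\delta\ge\varepsilon>0$ be such that the square root in \eqref{eq:plus} is real.
Then with probability at least $1-C\e^{-n\varepsilon^2/C}$, under either convention,
\begin{align}
\delta_s^+&\ge\Big((1+\sqrt p\,T)(1-\delta)+\tfrac12pT^2\Big)^{1/2}-1,\label{eq:plus}\\
\delta_s^-&\ge1-\Big(1-\sqrt p\,T+(1+\sqrt p\,T)\delta+\tfrac12pT^2\Big)^{1/2}.\label{eq:minus}
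\end{align}
\end{thm}

\begin{rem}
Theorem~1 of \cite{lxg} is the case $s/N<1/5$ and $\delta=\varepsilon+(n\log\frac Ns)^{-1/2}$.
\end{rem}

We deduce the theorem from a bound on two expectations. Set
\[
h(z)=\sqrt{(z^2+n)/2},\qquad z\in\mathbb R.
\]

\begin{prop}\label{prop:mean}
We have
\[
\EE\,\smax(\vect A)\ge h(\sqrt n+\sqrt s\,T)-11,\qquad
\EE\,\smin(\vect A)\le h(\sqrt n-\sqrt s\,T)+11.
\]
\end{prop}

The inequality for order statistics in \cite[Proposition~2]{lxg} is no longer needed.
Since it is of interest in itself, we reprove it with an explicit constant.

\begin{prop}\label{prop:order}
Let $Y_{(1)}\ge\cdots\ge Y_{(M)}$ be the order statistics of independent $\chi_1^2$ variables $Y_1,\ldots,Y_M$.
For $1\le k<M$ put $T_k=(\frac1k\sum_{i=1}^kY_{(i)})^{1/2}$, and define $t$ and $T$ by \eqref{eq:T} with $q=k/M$.
Then $\EE|T_k-T|\le\Delta:=14/\sqrt{k\log(M/k)}$, and
\[
\PP(|T_k-T|>\Delta+\varepsilon)\le2\e^{-k\varepsilon^2/2}\qquad\text{for all }\varepsilon>0.
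\]
\end{prop}

\section{Related Works}\label{sec:related}
\subsection{Restricted Isometry Property}
Upper bounds for the RIP constants of random matrices are classical \cite{baraniuk}, and refined versions for Gaussian matrices appear in \cite{blanchard,bah}.
In the other direction, estimates of Gelfand widths show that stable recovery needs at least of order $s\log(\e N/s)$ measurements, whatever the matrix \cite{gelfand}.

The closest work is \cite{lxg}, which contains the only earlier argument for \eqref{eq:plus} and \eqref{eq:minus} that we know.
We take two ideas from it.
The test vector has weight $1/\sqrt2$ on a leading column and its other weights are proportional to correlations with that column.
Also, the other columns are split into parts parallel and orthogonal to the leading one.

Sharper results are known in some asymptotic regimes.
Cai, Jiang and Li \cite{cjl} found the asymptotics of the extreme sparse singular values for fixed or slowly growing $s$, by a second moment count of submatrices.
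Dong, Jiang, Pham and Yao \cite{djpy} found the limit of the RIP constant when $s$ is fixed and $n$ is proportional to $\log N$.
These results do not cover all $n$, $N$ and $s$, and we do not use them.
The device of obtaining a small probability from a second moment and then amplifying it by concentration is well known; see, for example, Frieze \cite{frieze}.

\subsection{Concentration of Order Statistics}
In \cite{lxg} the sum of the $k$ largest variables is studied by conditioning on $Y_{(k+1)}$.
This calls for entropy bounds on binomial tails, the inequalities of Boucheron and Thomas \cite{bt}, and a Lipschitz estimate for $y\mapsto\EE(Y\mid Y>y)$.
In statistics, $T_k^2$ is known as the empirical conditional value-at-risk.
Its error can be bounded through the $L^1$ distance between distribution functions \cite{pb}, whose mean is usually estimated by integrating a binomial standard deviation \cite{bl}.
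Section~\ref{sec:order} uses a truncated form of that computation.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:thm}
In this section we assume Proposition~\ref{prop:mean}.
Decreasing $\delta$ strengthens both inequalities, so we take $\delta=\varepsilon$. Write $\sigma_+=\smax(\mphi)$, $\sigma_-=\smin(\mphi)$ and
\[
u=\sqrt p\,T,\qquad
\beta_\pm=\frac{h(\sqrt n\pm\sqrt s\,T)}{\sqrt n}=\Big(1\pm u+\frac{u^2}2\Big)^{1/2}\le1+u.
\]
The radicands in \eqref{eq:plus} and \eqref{eq:minus} are $\beta_\pm^2\mp(1+u)\varepsilon$.
As the first is non-negative, $\varepsilon\le1+u$.

Put $\eta=\varepsilon/15$.
We may assume $\sqrt n\,\eta\ge22$, since otherwise $n\varepsilon^2<330^2$ and the claim is empty for large $C$.
By Proposition~\ref{prop:mean} and Gaussian concentration (Theorem~\ref{thm:conc}), outside an event of probability at most $2\e^{-n\eta^2/8}$ we have $\sigma_+\ge\beta_+-\eta$ and $\sigma_-\le\beta_-+\eta$. Hence
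\begin{equation}\label{eq:squares}
\sigma_+^2\ge2\beta_+\sigma_+-\beta_+^2\ge\beta_+^2-2(1+u)\eta,\qquad
\sigma_-^2\le\beta_-^2+3(1+u)\eta.
\end{equation}
This proves the theorem under convention \eqref{eq:conv1}.

Under convention \eqref{eq:conv2} we must compare the radicands with $\sigma_\pm^4$.
Since $\beta_+\ge1$, \eqref{eq:squares} gives $\sigma_+^4\ge2\sigma_+^2-1\ge\beta_+^2-4(1+u)\eta$, which is enough.
For $\sigma_-$, note that $qT^2\le\EE Y=1$, so $u^2\le s/q\le2N$ and $\eta\le(1+u)/15\le\sqrt N$.
Let $\kappa=\min(\eta,1)$.
If $\sigma_->1+\kappa$, then all $N$ independent columns of $\vect A$ are longer than $(1+\kappa)\sqrt n$.
By Theorem~\ref{thm:conc} and $\EE\|\vect a_i\|\le\sqrt n$, this has probability at most $\e^{-Nn\kappa^2/2}\le\e^{-n\eta^2/2}$.
Otherwise
\[
\sigma_-^4=\sigma_-^2+\sigma_-^2(\sigma_-+1)(\sigma_--1)\le\sigma_-^2+12\eta\le\beta_-^2+(1+u)\varepsilon.
\]
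The total probability of failure is at most $3\e^{-n\varepsilon^2/1800}$.\qed

\section{Proof of Proposition~\ref{prop:mean}}\label{sec:mean}
Put $k=s-1$. The density of $Y$ is proportional to $y^{-1/2}\e^{-y/2}$, and therefore
\begin{equation}\label{eq:tail}
\PP(Y>y+z)\le\e^{-z/2}\,\PP(Y>y),\qquad y,z\ge0.
\end{equation}
In particular $q\le\e^{-t/2}$, and given $Y>t$, the excess $Y-t$ has mean at most $2$ and second moment at most $8$.
Also $T^2\ge\EE Y=1$. Thus
\begin{equation}\label{eq:facts}
T\ge1,\qquad \VV(Y\mid Y>t)\le8,\qquad \e^{-T^2/2}\ge\e^{-1-t/2}\ge\frac1{\e N}.
\end{equation}

\subsection{Testing with a Given Column}
Call the column $\vect a_i$ \emph{good} if there are $\vect v_+,\vect v_-\in\Psi_s$ such that
\[
\Big|\,\|\vect A\vect v_\pm\|-h\big(\|\vect a_i\|\pm\sqrt k\,T\big)\Big|\le4.
\]

\begin{lem}\label{lem:good}
For each $i$, almost surely $\PP(\vect a_i\text{ is good}\mid\vect a_i)\ge1/4$.
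\end{lem}

\begin{proof}
Fix $\vect a_i\ne\vect0$ and let $\vect w=\vect a_i/\|\vect a_i\|$.
For $j\ne i$ write $\vect a_j=x_j\vect w+\vect b_j$ with $\vect b_j\perp\vect w$.
The $x_j$ are standard Gaussian variables, the $\vect b_j$ are standard Gaussian vectors in $\vect w^\perp$, and all are independent.
The size of $J=\{j\ne i:x_j^2>t\}$ is binomial with integer mean $(N-1)q=k$.
Hence $|J|\ge k$ with probability at least $1/2$ (Theorem~\ref{thm:median}).

Condition on any such value of $J$, and let $S$ consist of its $k$ smallest indices. Define
\[
R^2=\sum_{j\in S}x_j^2,\qquad
\vect g=\sum_{j\in S}\frac{x_j}R\,\vect b_j,\qquad
\vect v_\pm=\frac1{\sqrt2}\Big(\vect e_i\pm\sum_{j\in S}\frac{x_j}R\,\vect e_j\Big)\in\Psi_s.
\]
Then $\sqrt2\,\vect A\vect v_\pm=(\|\vect a_i\|\pm R)\vect w\pm\vect g$.
So $\sqrt2\,\|\vect A\vect v_\pm\|$ and $\sqrt2\,h(\|\vect a_i\|\pm\sqrt k\,T)$ are the lengths of the planar vectors
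$(\|\vect a_i\|\pm R,\|\vect g\|)$ and $(\|\vect a_i\|\pm\sqrt k\,T,\sqrt n)$, whose squared distance is
\[
D=(R-\sqrt k\,T)^2+(\|\vect g\|-\sqrt n)^2.
\]
Under our conditioning, $R^2$ is a sum of $k$ independent copies of $Y$ given $Y>t$, so its mean is $kT^2$ and its variance is at most $8k$.
Given all the $x_j$, the vector $\vect g$ is standard Gaussian in $\vect w^\perp$, so $\|\vect g\|^2$ has mean $n-1$ and variance $2(n-1)$.
From $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ we obtain
\[
\EE D\le\frac{8k}{kT^2}+\frac{2(n-1)+1}n\le10.
\]
By Markov's inequality, $D\le20$ with conditional probability at least $1/2$.
In that case $\vect a_i$ is good, because $\sqrt{D/2}<4$.
\end{proof}

\subsection{Choosing the Column}
\begin{lem}\label{lem:choose}
Suppose that $\rho\ge\sqrt n/2$ and $|\rho-\sqrt n|\le T/2$.
With probability greater than $\e^{-18}$, some good column has length in $[\rho,\rho+1]$.
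\end{lem}

\begin{proof}
The length of a column has density $f(x)=2^{1-n/2}x^{n-1}\e^{-x^2/2}/\Gamma(n/2)$.
Stirling's bound \eqref{eq:stirling} gives $f(\sqrt n)\ge\pi^{-1/2}\e^{-1/6}>1/\e$.
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, for every $r\ge-\sqrt n/2$ we have
\[
\log\frac{f(\sqrt n+r)}{f(\sqrt n)}=(n-1)\log\Big(1+\frac r{\sqrt n}\Big)-\sqrt n\,r-\frac{r^2}2\ge-|r|-\frac32r^2.
\]
If $\sqrt n+r\in[\rho,\rho+1]$, then $|r|\le T/2+1$, so
$|r|+\frac32r^2\le\frac38T^2+2T+\frac52\le\frac12T^2+11$.
By \eqref{eq:facts},
\[
\lambda:=N\,\PP\big(\rho\le\|\vect a_1\|\le\rho+1\big)\ge N\e^{-T^2/2-12}\ge\e^{-13}.
\]
Let $Z$ count the good columns with length in $[\rho,\rho+1]$.
Lemma~\ref{lem:good} gives $\EE Z\ge\lambda/4$.
The number of all columns with length in this interval is binomial with mean $\lambda$, so $\EE Z^2\le\lambda+\lambda^2$.
By the Cauchy--Schwarz inequality,
\[
\PP(Z>0)\ge\frac{(\EE Z)^2}{\EE Z^2}\ge\frac1{16(1+1/\lambda)}>\e^{-18}.\qedhere
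\]
\end{proof}

\subsection{Bounds for the Expectations}
Let $d=(\sqrt s-\sqrt k)T$, so that $d\le T/2\le\sqrt k\,T$. Lemma~\ref{lem:choose} applies to both
\[
\rho_+=\sqrt n+d\qquad\text{and}\qquad\rho_-=\max(\sqrt n-d,\ \sqrt n/2).
\]
These numbers satisfy
\[
\rho_++\sqrt k\,T=\sqrt n+\sqrt s\,T,\qquad|\rho_--\sqrt k\,T|\le|\sqrt n-\sqrt s\,T|.
\]
Indeed, the second relation is an equality if $d\le\sqrt n/2$.
Otherwise $\sqrt n-d<\rho_-<d$, which gives $\sqrt n-\sqrt s\,T<\rho_--\sqrt k\,T<0$.

The function $h(z)$ is $1$-Lipschitz and increases with $|z|$. By Lemma~\ref{lem:choose}, each of the events
\[
\smax(\vect A)\ge h(\sqrt n+\sqrt s\,T)-5,\qquad
\smin(\vect A)\le h(\sqrt n-\sqrt s\,T)+5
\]
therefore has probability greater than $\e^{-18}$.
By Theorem~\ref{thm:conc}, a deviation of $\smax(\vect A)$ or $\smin(\vect A)$ from its mean by more than $6$ in a given direction has probability at most $\e^{-18}$.
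Proposition~\ref{prop:mean} follows, and with it Theorem~\ref{thm:main}.\qed

\section{Concentration of Order Statistics}\label{sec:order}
We now prove Proposition~\ref{prop:order}.
For $y\ge0$ let $K_y=\#\{i:Y_i>y\}$.
This is a binomial variable with mean $\mu_y=M\,\PP(Y>y)$, so $\EE|K_y-\mu_y|\le\sqrt{\mu_y}$. Since $\mu_t=k$,
\[
kT_k^2=\int_0^\infty\min(K_y,k)\,{\rm d}y,\qquad
kT^2=\int_0^\infty\min(\mu_y,k)\,{\rm d}y.
\]
For $y\ge t$ the integrands differ by at most $|K_y-\mu_y|$, and $\mu_y\le k\e^{-(y-t)/2}$ by \eqref{eq:tail}.
For $y<t$ they differ by $\max(k-K_y,0)\le\frac k{\mu_y}|K_y-\mu_y|$, and $\mu_y\ge k\e^{(t-y)/2}$ by \eqref{eq:tail}.
In both cases the expected absolute difference is at most $\sqrt k\,\e^{-|y-t|/4}$. Integrating, we get
\[
\EE|T_k-T|\le\frac{\EE|T_k^2-T^2|}T\le\frac8{T\sqrt k}.
\]
Integrating the Gaussian density over $\sqrt t<|x|<\sqrt t+1$ shows that $k/M\ge\e^{-t-2}$.
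Thus $\log(M/k)\le t+2\le3T^2$, and the first claim follows from $8\sqrt3<14$.
The second follows from Theorem~\ref{thm:conc}, because $T_k$ is a $k^{-1/2}$-Lipschitz function of a standard Gaussian vector whose squared entries are the $Y_i$.\qed

\section{Discussions}\label{sec:discussion}
Lemma~\ref{lem:good} replaces the whole analysis of the test vector in \cite[Sections~4 and~6]{lxg}.
Since $\EE(\|\vect a_1\|-\sqrt n)^2\le2$, it shows that with probability at least $1/8$ the first column is good and has length within $2$ of $\sqrt n$.
Concentration then gives Proposition~\ref{prop:mean} with $\sqrt{s-1}$ in place of $\sqrt s$, and hence Theorem~\ref{thm:main} with $p=(s-1)/n$.

Lemma~\ref{lem:choose} serves only to reach the stated value $p=s/n$.
This step has no counterpart in \cite{lxg}, but under convention \eqref{eq:conv1} some such step is needed.
By Proposition~\ref{prop:order}, the vector $\vect v'$ used there satisfies $\|\vect A\vect v'\|=h(\sqrt n+\sqrt{s-1}\,T)+O(1)$ in probability.
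Inequality \eqref{eq:plus}, with $\delta$ of order $n^{-1/2}$, requires $h(\sqrt n+\sqrt s\,T)-O(1)$.
As $h'\ge1/2$ on $[\sqrt n,\infty)$, the two values of $h$ differ by at least $T/(4\sqrt s)$, which is unbounded when $s$ is fixed and $N\to\infty$.

Our argument uses rotation invariance and Gaussian concentration.
It does not address the extension to sub-Gaussian matrices outlined in \cite[Section~7]{lxg}.

\section{Conclusion}\label{sec:conclusion}
We proved the lower bound of Li, Xu and Gu for all $2\le s\le N$, under both conventions for the RIP constants and without the error term $(n\log\frac Ns)^{-1/2}$.
Once concentration is applied to the sparse singular values themselves, the test vector needs to succeed only with constant probability, and second moments are enough to analyze it.

\section{Appendix: Tools from Probability Theory}
\begin{thm}[Gaussian concentration, \cite{ledoux}]\label{thm:conc}
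If $\vect x$ is a standard Gaussian vector and $F$ is $1$-Lipschitz, then for every $z\ge0$ each of the events
$F(\vect x)>\EE F(\vect x)+z$ and $F(\vect x)<\EE F(\vect x)-z$ has probability at most $\e^{-z^2/2}$.
\end{thm}

\begin{thm}[Binomial median, \cite{neumann,kb}]\label{thm:median}
If a binomial random variable $K$ has integer mean $k$, then $\PP(K\ge k)\ge1/2$.
\end{thm}

\begin{rem}
Any positive constant in place of $1/2$ would give Theorem~\ref{thm:main}.
In the range of \cite{lxg}, where $q<1/5$, such a constant follows directly from moments.
The variable $X=K-k$ has variance $\nu=k(1-q)\ge4/5$, and $\EE X^4\le3\nu^2+\nu\le\frac{17}4\nu^2$.
Also $(\EE|X|)^2=4(\EE\max(X,0))^2\le4\nu\,\PP(X>0)$.
H\"older's inequality $\nu^3\le(\EE|X|)^2\,\EE X^4$ now gives $\PP(X>0)\ge1/17$.
\end{rem}

We also used Stirling's bound \cite[6.1.38]{as}:
\begin{equation}\label{eq:stirling}
\Gamma(z)\le\sqrt{2\pi}\,z^{z-1/2}\,\e^{-z+1/(12z)},\qquad z>0.
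\end{equation}

\end{document}
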